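# The Price of the Stein Effect in Minimax Estimation of a Bounded Normal Mean

Claude

*Autonomous unpublished manuscript*

Let $X$ be $N_p(\theta,I)$, with $p$ fixed and quadratic loss. Suppose that estimates $\delta_m$ converge in probability to an estimate $\delta$ which is minimax on $R^p$. We show that their maximum risk over $|\theta|\le m$ exceeds the minimax risk for that ball by at least $\{g(0)Q(\delta)+o(1)\}m^{-p}$. Here $g$ is Bickel's limiting least favorable density, and $Q(\delta)$ is twice the number of degrees of freedom saved by $\delta$, integrated over $\theta$. The bound is attained whenever $Q(\delta)$ is finite. For $p\ge3$, $Q$ is infinite for the James–Stein estimate and for every admissible minimax estimate.

The proof rests on an interior estimate valid for all compact parameter sets. The exact minimax estimate moves an observation lying at distance $d$ from the complement of the set by at most $\{2p+o(1)\}/d$ as $d\to\infty$, and the constant $2p$ is best possible.

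*Key words and phrases.* Minimax, least favorable prior, James–Stein estimate, Fisher information, gradient estimate.

## 1. Introduction

Let $\rho_p(m)$ be the minimax risk for a $p$ variate normal mean subject to $|\theta|\le m$. Bickel (1981) showed that
$$\rho_p(m)=p-4\gamma^2m^{-2}+o(m^{-2}),$$
where $\gamma$ is the first positive zero of $J_{p/2-1}$. He also showed that the rescaled least favorable priors tend to the density $g$ proportional to $|y|^{2-p}J^2_{p/2-1}(\gamma|y|)$ on the unit ball, and he gave estimates which are minimax to within $o(m^{-2})$. Levit (1980) and Berkhin and Levit (1980) independently obtained such expansions, including the case of dilates of a fixed domain.

Note 1 in Section 3 of Bickel's paper says that his estimates tend to the James–Stein estimate as $m\to\infty$. In fact they tend to $X$: the term $(p-2)/r$ in his formula is cancelled by the pole of the Bessel quotient beside it. The note nevertheless raises two questions. For $p\ge3$ there are many minimax estimates on $R^p$. Can exact minimax estimates for growing regions converge to any but $X$? And how far can the error $o(m^{-2})$ be reduced if we insist on a limit better than $X$?

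In Section 2 we answer the first question negatively, for all compact regions whose interiors exhaust $R^p$, with a sharp rate and constant. We also show that Bickel's Euler equation holds for the exact least favorable marginal density, up to an error smaller than any power of the distance to the boundary.

In Section 3 we answer the second question. The critical order is $m^{-p}$, and we find the exact constant for each prescribed limit. In particular, for $p\ge3$ the James–Stein limit is compatible with an error $\omega_mm^{-p}$ for any $\omega_m\to\infty$, but not with $O(m^{-p})$.

The difficulty is that the least favorable prior is unknown and, for a ball, singular. Risk comparisons accurate to order $m^{-2}$ say nothing about a bounded set, whose probability is of order $m^{-p}$. We argue locally instead. At large scales the marginal density turns out to be nearly subharmonic and its logarithm superharmonic. This forces the gap in Jensen's inequality between the two to shrink with the scale.

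The closest earlier work I know is by Firdaus, Barletta and Dytso (2026). They prove exponential interior flatness of the optimal output density in the one dimensional amplitude constrained capacity problem. Like us, they commute a weight with Gaussian convolution in the optimality conditions. There the target density is a constant and the conditions contain no derivatives. For the estimation problem, Barletta and Dytso (2026) bound the number of atoms or shells of the prior. Beran (1996) showed that Stein's estimate is nearly minimax on balls in the different regime $p\to\infty$.

Three ideas are borrowed. Lemma 2.1(c) adapts the logarithmic estimate of Moser (1961). The iteration proving Theorem 2.1 is harmonic approximation in the manner of Avellaneda and Lin (1987). The constant in Theorem 3.1 parallels the shift of a Dirichlet eigenvalue caused by a small hole (Ozawa, 1981).

## 2. The case of a general region

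Write $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$ and $Z=X-\theta$. Let $\phi_t$ be the $N_p(0,tI)$ density and $\phi=\phi_1$. Let $B(x,r)$ be the open ball of center $x$ and radius $r$, and $B_r=B(0,r)$.

Let $\Theta\subset R^p$ be compact, with minimax risk $\rho(\Theta)$. We use the following standard facts. There is a least favorable prior $G$. If $f=\phi*G$, the unique minimax estimate is
$$\delta_\Theta(x)=x+\nabla\log f(x).$$
Its risk is at most $\rho(\Theta)$ on $\Theta$, with equality $G$-almost surely.

Put $\lambda=p-\rho(\Theta)$, and let $d(x)$ be the distance from $x$ to the complement of $\Theta$.

**THEOREM 2.1.** *For each $N$ there is a constant $C$, depending only on $p$ and $N$, such that for every compact $\Theta$ and every interior point $x$,*
$$\left|\frac{4\Delta\sqrt f}{\sqrt f}(x)+\lambda\right|\le Cd(x)^{-N},\qquad 0\le\rho(\Theta)-R(x,\delta_\Theta)\le Cd(x)^{-N}.\tag{2.1}$$

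**THEOREM 2.2.** *The product $d(x)|\delta_\Theta(x)-x|$ is bounded by a constant depending only on $p$. Moreover,*
$$\lim_{L\to\infty}\ \sup\{d(x)|\delta_\Theta(x)-x|:\ \Theta\text{ compact},\ d(x)\ge L\}=2p.\tag{2.2}$$

Thus $\delta_{\Theta_n}(x)\to x$ locally uniformly whenever the compact sets $\Theta_n$ eventually contain every ball. No symmetry, convexity or smoothness is needed.

**COROLLARY 2.1.** *Let $\Omega$ be a bounded connected open set with Lipschitz boundary. Let $U>0$ be its first Dirichlet eigenfunction, with $\int U^2=1$, and let $f_m$ be the least favorable marginal density for $m\overline\Omega$. Then $m^{p/2}\sqrt{f_m(my)}\to U(y)$ locally uniformly in $\Omega$, together with first derivatives.*

PRELIMINARIES. For a vector field $\psi$ let $\Gamma(\psi)=2\operatorname{div}\psi-|\psi|^2$. Stein's identity is
$$p-R(\theta,x-\psi)=\{\phi*\Gamma(\psi)\}(\theta).$$
Brown's identity says that the Bayes risk of a prior is $p$ minus the Fisher information of its marginal density. Both are given in Section 3 of Bickel (1981). Convolution does not increase Fisher information, so the prior $L^{-p}g(\theta/L)$ gives
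$$0\le\lambda\le4\gamma^2L^{-2}\quad\text{if }B_L\subset\Theta.$$

Define
$$u=\sqrt f,\qquad v=\log f,\qquad T=-4\Delta u/u-\lambda=-2\Delta v-|\nabla v|^2-\lambda,\qquad S=\phi*T.$$
Then $S(\theta)=\rho(\Theta)-R(\theta,\delta_\Theta)$. Hence
$$S\ge0\text{ on }\Theta,\qquad S=0\quad G\text{-almost surely}.\tag{2.3}$$

Until Theorem 2.1 is proved we assume that $B_L\subset\Theta$ with $L$ large, and we multiply $G$ by a constant so that $v(0)=0$. Constants may depend on $p$, on orders of derivatives and on fixed exponents, but never on $\Theta$ or $L$. We call a quantity *negligible*, and write it $\nu$, if it is $O(L^{-N})$ with $N$ as large as we wish. For the remainder of an expansion of order $M$, this is achieved by taking $M$ large.

We need three elementary facts.

(i) For any function $F\ge0$,
$$E_\theta\{e^{|Z|/\sqrt p}F(X)\}\le C\sup_{|\theta'-\theta|\le1}E_{\theta'}F(X).$$
To see this, add the normal densities centered at the $2p$ points $\theta\pm e_i$.

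(ii) Suppose that the derivatives of $w$ of each positive order are bounded by constants on $B(x,1)$. Then for $j\ge0$ and $\epsilon>0$,
$$|\nabla^jw(x)|\le CL^\epsilon\int_{B(x,1)}|w|+\nu.$$
Indeed, comparing $w$ with its Taylor polynomial on $B(x,h)$ bounds the left side by $Ch^{-j-p}\int_{B(x,h)}|w|+Ch^{M-j}$. Take $h=L^{-\epsilon/(j+p)}$.

(iii) For a signed measure $H$,
$$\int e^{y\cdot(\theta-x)}\phi(x-\theta)H(d\theta)=e^{|y|^2/2}(\phi*H)(x+y).\tag{2.4}$$
Hence $\int(\theta-x)^\alpha\phi(x-\theta)H(d\theta)=P_\alpha(\partial)(\phi*H)(x)$, where $P_\alpha$ is a fixed polynomial of degree $|\alpha|$ and $P_0=1$. For a smooth function $k$, Taylor's formula gives
$$\phi*(kH)=\sum_{|\alpha|<M}\frac{\partial^\alpha k}{\alpha!}P_\alpha(\partial)(\phi*H)+O\Big(\|\nabla^Mk\|_\infty\int|\theta-x|^M\phi(x-\theta)|H|(d\theta)\Big).\tag{2.5}$$

**LEMMA 2.1.**

(a) *For $x\in\Theta$, each posterior moment of $|\theta-x|$ given $X=x$, and each derivative of $v$ of positive order, is bounded by a constant.*

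(b) *For $|\theta|\le L-1$ we have $E_\theta\{e^{|Z|/\sqrt p}|T(X)|\}\le C$. In particular, each derivative of $S$ is bounded there.*

(c) *$|v|\le C\log L$ on $B_{L/8}$, and $G(B_{L/10})\le L^C$.*

PROOF. (a) Let $\theta\in\Theta$. Since the risk at $\theta$ is at most $p$, we have $\int_{B(\theta,2)}|\delta_\Theta-\theta|\le C$. The estimate $\delta_\Theta$ is the gradient of a convex function. So for $|x-\theta|\le1$ and $y\in B(x,1)$,
$$(\delta_\Theta(x)-\theta)\cdot(y-x)\le|\delta_\Theta(y)-\theta|.$$
Integrate over the half of $B(x,1)$ on which the left side is positive. We find that $|\nabla v|\le C$ within distance one of $\Theta$.

By (2.4), for $x\in\Theta$ the posterior moment generating function of $\theta-x$ is therefore bounded on $|y|\le1$. This bounds the moments. It also bounds the cumulants, which are the derivatives of $v(x+y)+|y|^2/2$ at $y=0$.

(b) Convexity gives $\Delta v\ge-p$, so $T\le2p$. Together with $S\ge0$ this gives $\phi*|T|\le4p$ on $\Theta$. Now apply (i).

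(c) Let $\eta\in C_c^\infty(B_L)$ and $K=\phi*\eta^2$. From $\int\eta^2(S+\lambda)\ge0$ we get $\int K|\nabla v|^2\le2\int\nabla K\cdot\nabla v$. By the Schwarz inequality,
$$\int K|\nabla v|^2\le4\int|\nabla K|^2/K\le16\int|\nabla\eta|^2.$$
Thus $\int_{B(x,s)}|\nabla v|^2\le Cs^{p-2}$ whenever $s\ge1$ and $B(x,2s)\subset B_L$. By Poincaré's inequality, $v$ has bounded mean oscillation on these balls.

For $x\in B_{L/8}$, compare the means of $v$ along a dyadic chain of balls from $B(x,1)$ to $B_{L/4}$. With (a), this shows that $v(x)$ is within $C\log L$ of its mean on $B_{L/4}$. Finally, $G(B_{L/10})\le C\int_{B_{L/8}}f$. □

**LEMMA 2.2.** *Let $w$ be smooth and bounded, with bounded gradient, and let $E$ denote standard normal expectation. Put*
$$\Lambda=\log Ee^w-Ew,\qquad\mathcal E=E\{(1+e^w/Ee^w)|\nabla w|^2\}.$$
*Then $\Lambda\le20\,\mathcal Ee^{\mathcal E}$.*

PROOF. Assume that $Ee^w=1$, and let $z=e^{w/2}$. The Gaussian Poincaré and logarithmic Sobolev inequalities (Gross, 1975) give
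$$\operatorname{Var}w\le\mathcal E,\qquad E(z-1)^2\le2\operatorname{Var}z\le\mathcal E/2,\qquad Ewe^w\le\mathcal E/2.$$
Let $q$ be the probability of the event $\{e^w\ge1/2\}$. Under the tilted density $e^w$ this event has probability at least $1/2$. Hence $Ewe^w\ge\frac12\log(1/q)-\log2$, and so $q\ge e^{-\mathcal E}/4$.

On this event $|w|\le4|z-1|$. Since $\Lambda=(w-Ew)-w$,
$$q\Lambda^2\le2\operatorname{Var}w+32E(z-1)^2\le18\mathcal E.$$
Finally $e^w-1-w\le(z-1)^2+(z-1)w\le2(z-1)^2+w^2/4$. Taking expectations gives $\Lambda\le\mathcal E+(\mathcal E+\Lambda^2)/4\le20\,\mathcal Ee^{\mathcal E}$. □

The next lemma is the main step. It shows that $f$ is locally almost constant.

**LEMMA 2.3.** *There is $\beta\in(0,1)$, depending only on $p$, such that $|\nabla^jv|\le C_jL^{-\beta}$ on $B_{L/2}$ for every $j\ge1$.*

PROOF. By translation it is enough to treat the origin. Let $\zeta$ be a smooth cutoff at scale $L$, equal to one on $B_{L/20}$ and supported in $B_{L/10}$. Put $\tilde v=\zeta v$, and let $E_t$ denote integration against $\phi_t$. Fix $0<a\le1/4$. For $L^a\le t\le L$ define
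$$\Lambda(t)=\log E_te^{\tilde v}-E_t\tilde v,\qquad\mathcal E(t)=tE_t\{(1+e^{\tilde v}/E_te^{\tilde v})|\nabla\tilde v|^2\}.$$
We first show that, for $L$ large,
$$t\Lambda'(t)\ge\mathcal E(t)/5-L^{-2}.\tag{2.6}$$

Let $A=\{|x|\le t^{5/8}\}$. By Lemma 2.1(c), $e^{\pm\tilde v}\le L^C$, so the complement of $A$ contributes negligibly to these expectations and to their derivatives. We have
$$2\Delta v=-|\nabla v|^2-T-\lambda,\qquad2\Delta f=f(|\nabla v|^2-T-\lambda).$$
The heat equation therefore gives
$$t\Lambda'(t)=\frac{\mathcal E(t)}4+\frac t4\left\{\int_AT\phi_t-\frac{\int_ATf\phi_t}{E_te^{\tilde v}}\right\}+\nu.\tag{2.7}$$

Take $k=\zeta\phi_{t-1}$. By (2.3),
$$\int T\,(\phi*k)\ge0,\qquad\int T\,\{\phi*(kG)\}=0.\tag{2.8}$$
Both integrals may be restricted to $A$ with negligible error, by Lemma 2.1(b) and (c). Indeed $k(\theta)$ is negligible for $|\theta|>t^{5/8}/2$, and $\int_{A^c}|T(x)|\phi(x-\theta)dx$ is negligible for the other $\theta$. Since $\phi*k=\phi_t+\nu$, the first relation gives $\int_AT\phi_t\ge-|\nu|$.

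On $A$ we have $|\partial^\alpha k|\le Ct^{-3/8}\phi_t$ for $\alpha\ne0$. Also $\|\nabla^Mk\|_\infty\le Ct^{-M/2}$. Put $D=\sum_{j=1}^M|\nabla^jv|$. By Lemma 2.1(a),
$$P_\alpha(\partial)f=f\{P_\alpha(0)+O(D)\},\qquad|T|\le CD+\lambda.$$
Apply (2.5) to $G$ and to Lebesgue measure, and compare. On $A$ we obtain
$$\phi*(kG)=f\phi_t\{1+O(t^{-3/8}D)\}+\nu.$$
The second relation in (2.8) now gives
$$\Big|\int_ATf\phi_t\Big|\le Ct^{-3/8}\int_A(D^2+\lambda^2)f\phi_t+\nu.$$
By (ii), $D(x)^2\le Ct^{1/8}\int_{B(x,1)}|\nabla v|^2+\nu$. For $x\in A$, the function $f\phi_t$ varies by a bounded factor on $B(x,1)$. So the term of (2.7) containing $Tf$ is $O(t^{-1/4}\mathcal E(t)+L^{-3})$. This proves (2.6).

By Lemma 2.1(c), $0\le\Lambda\le C_0\log L$, where $C_0$ depends only on $p$. Integrating (2.6) against $dt/t$ over $[L^{1/2},L]$, we find $t_1$ in that interval with $\mathcal E(t_1)\le10(C_0+1)$. Lemma 2.2 bounds $\Lambda(t_1)$. Then (2.6) bounds $\Lambda$ on all of $[L^a,t_1]$ by a constant depending only on $p$.

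On this interval, Lemma 2.2 consequently gives $\mathcal E/5\ge c\Lambda$, where $c\in(0,1]$ depends on $p$ but not on $a$. Thus $t\Lambda'\ge c\Lambda-L^{-2}$, and integration yields $\Lambda(L^a)\le CL^{-c/4}$.

Now choose $a=c/(4p)$ and $t=L^a$. With $b=\log E_te^{\tilde v}$,
$$\Lambda(t)=E_t\{e^{\tilde v-b}-1-(\tilde v-b)\}.$$
The integrand is at least a constant times $\min(|\tilde v-b|,|\tilde v-b|^2)$. On $B_1$, $\phi_t$ is at least a constant times $L^{-c/8}$. Hence $\int_{B_1}|v-b|\le CL^{-c/16}$, and (ii) proves the lemma with $\beta=c/20$. □

PROOF OF THEOREM 2.1. For bounded $d(x)$ the theorem follows from Lemma 2.1(a). It remains to show that $T(0)$ is negligible. The same then holds throughout $B_{L/2}$, and Lemma 2.1(b) gives the bound on $S(0)$.

Let $\mathcal L=4\Delta+\lambda$, so that $\mathcal Lu=-Tu$. Put $r=L^{\beta/(p+4)}$. By Lemma 2.3, on $B_r$,
$$|u-1|\le Cr^{-p-3},\qquad|\nabla^ju|\le Cr^{-p-4}\quad(j\ge1).$$
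We claim that for each fixed $i\ge0$ there is a function $h$ with
$$\mathcal Lh=0\text{ on }B_s,\qquad\|u-h\|_{L^2(B_s)}\le C_i\omega,\qquad\text{where }s=16^{-i}r,\quad\omega=r^{-3-i/4}.\tag{2.9}$$
For $i=0$ take the radial solution $h_0$ with $h_0(0)=1$. It is $1+O(\lambda r^2)$ on $B_r$.

Assume (2.9) for some $i$. Interior estimates for $h_0$ and $h-h_0$ give $h=1+o(1)$ and $\nabla^jh=O(r^{-j})$ on $B_{3s/4}$. Put $w=u-h$ and $W=\sum_{j=0}^M|\nabla^jw|$. By (ii),
$$\|W\|_{L^2(B_{s/2})}+W(0)\le Cr^{1/8}\omega,\qquad|T|=|\mathcal Lw|/u\le CW\text{ on }B_{s/2}.\tag{2.10}$$
So the claim for all $i$ implies the theorem. We now pass from $i$ to $i+1$.

Define
$$\pi=\sum_{j<M}\frac{(-\Delta/2)^j(h^2)}{j!}\quad\text{on }B_{3s/4},$$
and $\pi=0$ elsewhere. Then $\pi\ge1/2$ on $B_{3s/4}$. By Taylor's formula, $\phi*\pi-h^2$ and its derivatives of order at most $M$ are negligible on $B_{s/2}$.

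Let $k\ge0$ be a cutoff at scale $s$, equal to one on $B_{s/8}$ and supported in $B_{s/4}$. Let $H=G-\pi\,d\theta$. By (2.5), on $B_{s/2}$,
$$\phi*(kH)=k(u^2-h^2)+O(W/r)+\nu.$$
Use (2.3), and discard the complement of $B_{s/2}$ by Lemma 2.1(b). With (2.10) we get
$$\begin{aligned}
\int k\pi S=-\int T\{\phi*(kH)\}&=\int k(1+h/u)\,w\,\mathcal Lw+O(r^{-3/4}\omega^2)\\
&=-4\int k(1+h/u)|\nabla w|^2+O(r^{-3/4}\omega^2).
\end{aligned}$$
The last step is an integration by parts, in which $\lambda$ and $\nabla\{k(1+h/u)\}$ are $O(1/r)$. Since $S\ge0$,
$$\int_{B_{s/8}}(S+|\nabla w|^2)\le Cr^{-3/4}\omega^2.\tag{2.11}$$

Let $\tilde w=\phi*(1_{B_{s/2}}w)$, and let $\|\cdot\|$ be the norm of $L^2(B_{s/16})$. By (2.11), $\|w-\tilde w\|\le Cr^{-3/8}\omega$. By (2.11) and (ii), $S\le C\omega^2$ on $B_{s/16}$. Using (2.11) once more, $\|S\|\le C\omega^2$. On $B_{s/16}$,
$$\mathcal L\tilde w=-S-\phi*\{1_{B_{s/2}}(u-1)T\}+\nu,$$
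and hence $\|\mathcal L\tilde w\|\le Cr^{-3}\omega$.

Because $\lambda r^2\to0$, we can solve $\mathcal Lz=\mathcal L\tilde w$ on $B_{s/16}$ with zero boundary values, and $\|z\|\le Cr^2\|\mathcal L\tilde w\|\le C\omega/r$. The function $h_1=h+\tilde w-z$ satisfies $\mathcal Lh_1=0$ and $\|u-h_1\|\le Cr^{-3/8}\omega$. This gives (2.9) for $i+1$. □

PROOF OF COROLLARY 2.1. Let $\mu$ be the eigenvalue, and put $u_m(y)=m^{p/2}\sqrt{f_m(my)}$. We begin with Bickel's argument. Comparison with the prior $m^{-p}U^2(\theta/m)$ gives
$$4\int|\nabla u_m|^2=m^2\{p-\rho(m\overline\Omega)\}\le4\mu.$$
Also $\int u_m^2=1$, and the mass of $u_m^2$ outside any neighborhood of $\overline\Omega$ tends to zero. So the sequence is relatively compact in $L^2$. Every limit is nonnegative, lies in $H_0^1(\Omega)$ and has Rayleigh quotient at most $\mu$. Hence $u_m\to U$ in $L^2$.

By Theorem 2.1, $\Delta u_m/u_m$ is locally bounded in $\Omega$, uniformly in $m$. Interior elliptic estimates (Gilbarg and Trudinger, 1983, Chapters 8 and 9) then give local convergence in $C^1$. □

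PROOF OF THEOREM 2.2. Consider any sequence of sets and points with $L=d(x)\to\infty$. Apply Theorem 2.1, Harnack's inequality and interior estimates to the functions $y\mapsto u(x+Ly)/u(x)$. A subsequence converges in $C^1$, locally in $B_1$, to a positive solution of $\Delta U+\mu U=0$ with $\mu\ge0$ and $U(0)=1$. Along it, $L|\delta_\Theta(x)-x|\to2|\nabla U(0)|$.

The mean over $B_r$ of any solution of this equation is its central value times a factor depending only on $\mu$ and $r$. The same is true of the mean over $\partial B_r$. Applying this to $U$ and $\nabla U$, and using the divergence theorem, we get
$$\frac{\nabla U(0)}{U(0)}=\frac pr\,\frac{\text{mean of }U(y)\,y/r\text{ over }\partial B_r}{\text{mean of }U\text{ over }B_r}.\tag{2.12}$$
Since $U$ is superharmonic, its mean over the sphere is at most its mean over the ball. Letting $r\uparrow1$ gives $|\nabla U(0)|\le p$. This proves the upper bound in (2.2). With Lemma 2.1(a), it also proves the first assertion.

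For the lower bound take a unit vector $e$ and
$$\Omega_n=B_1\cup B\big((n+1-1/n)e,\ n\big).$$
Its eigenvalue tends to zero as $n\to\infty$. Its eigenfunction $U$ vanishes on the part of the unit sphere where $y\cdot e<1-1/n$. By (2.12) with $r\uparrow1$, $|\nabla U(0)|/U(0)\to p$. Now apply Corollary 2.1 to $L\overline\Omega_n$ at $x=0$. □

## 3. The case of a ball

Let $G_m^0$, $f_m$ and $\delta_m^0=x-\psi_m^0$ be the least favorable prior, its marginal density and the minimax estimate for $|\theta|\le m$. They are spherically symmetric. Define the excess risk of an estimate by
$$e_m(\delta)=\sup_{|\theta|\le m}R(\theta,\delta)-\rho_p(m).$$
In this section "minimax", without qualification, means that $R(\theta,\delta)\le p$ on all of $R^p$. We write $\delta_m\to\delta$ when $\delta_m(X)\to\delta(X)$ in probability, a condition which does not depend on $\theta$.

For a minimax estimate $\delta=x-\psi$ put
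$$q(\theta)=E_\theta\{Z\cdot\psi(X)\}=p-\sum_i\operatorname{Cov}_\theta(\delta_i,X_i),\qquad Q(\delta)=2\int_{R^p}q(\theta)\,d\theta.$$
Thus $q$ is the number of degrees of freedom which $\delta$ saves. Expanding the risk gives
$$2q(\theta)=\{p-R(\theta,\delta)\}+E_\theta|\psi|^2.\tag{3.1}$$
So $\int|\psi|^2\le Q(\delta)\le\infty$, and $Q(\delta)=0$ only for $\delta=X$.

**THEOREM 3.1.** *Let $\delta$ be minimax.*

(a) *If $\delta_m\to\delta$, then*
$$\liminf_m\ m^pe_m(\delta_m)\ge g(0)Q(\delta).\tag{3.2}$$

(b) *If $Q(\delta)<\infty$, there are estimates $\delta_m\to\delta$ with $m^pe_m(\delta_m)\to g(0)Q(\delta)$.*

(c) *For any sequence $\omega_m\to\infty$, there are estimates $\delta_m\to\delta$ with $e_m(\delta_m)=O(\omega_mm^{-p})$.*

For example, $g(0)=\pi/2$ when $p=3$.

**COROLLARY 3.1.** *A convergent sequence with excess risk $o(m^{-p})$ has limit $X$. The limits of sequences with excess risk $O(m^{-p})$ are exactly the minimax estimates with $Q<\infty$. For $p\ge3$ all these limits are inadmissible, and the James–Stein estimate is not among them.*

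Away from the boundary, Bickel's formula for the estimate is correct to all orders once its radius is suitably chosen.

**COROLLARY 3.2.** *Define $n$ by $\rho_p(m)=p-4\gamma^2n^{-2}$. For every $N$ and every $0<\epsilon<1$, uniformly for $|x|\le m-m^\epsilon$,*
$$\delta_m^0(x)=x+n^{-1}(\nabla\log g)(x/n)+O(m^{-N}).$$

PRELIMINARIES. By Corollary 2.1, uniformly on $B_{m/2}$,
$$m^pf_m(x)=g(x/m)+o(1),\qquad|\psi_m^0(x)|\le C/m.\tag{3.3}$$
By (2.4), the Laplace transform of $m^p\phi(\theta)G_m^0(d\theta)$ tends to $g(0)e^{|y|^2/2}$. The continuity theorem gives
$$m^pG_m^0\to g(0)\times\text{Lebesgue measure, vaguely}.\tag{3.4}$$

We also need a bound which holds up to and beyond the boundary.

**LEMMA 3.1.** *Regard $f_m$ as a function of the radius. For $m\ge1$ and $r\ge m/2$,*
$$\int_r^\infty(s/r)^{p-1}\frac{f_m(s)}{f_m(r)}\,ds\le Cm.$$

PROOF. Let $v=\log f_m$. The function $s+v'(s)$ is increasing and at most $m$. By Lemma 2.1(a), therefore, $|v'(s)|\le C+(s-m)_+$. Hence $|\phi*v-v|\le C$ on $B_m$.

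On that ball $2\Delta(\phi*v)=-S-\lambda-\phi*|\nabla v|^2\le0$. So the radial function $\phi*v$ is nonincreasing there. For $s\ge m$ we have $v'(s)\le m-s$. Thus, for $s\ge r$,
$$f_m(s)\le Cf_m(r)\exp\{-\tfrac12(s-\max(r,m))_+^2\}.$$
Integration gives the lemma. □

PROOF OF THEOREM 3.1(a). Pass to a subsequence realizing the lower limit, which we may assume finite. Let $M_m$ be the maximum risk of $\delta_m=x-\psi_m$ on the ball, so that $M_m\to p$. Since $\delta_m^0$ is Bayes,
$$e_m(\delta_m)=\int\big\{M_m-R(\theta,\delta_m)+E_\theta|\psi_m-\psi_m^0|^2\big\}G_m^0(d\theta).\tag{3.5}$$
The integrand is nonnegative on the ball. It equals
$$M_m-p+2E_\theta(Z\cdot\psi_m)-2E_\theta(\psi_m\cdot\psi_m^0)+E_\theta|\psi_m^0|^2.$$

The quantities $E_\theta|\psi_m|^2$ are uniformly bounded for $|\theta|\le m$. By uniform integrability, $E_\theta(Z\cdot\psi_m)\to q(\theta)$ locally uniformly. By (3.3) and the bound $|\psi_m^0(x)|\le m+|x|$, we also have $E_\theta|\psi_m^0|^2\to0$ locally uniformly. So the integrand tends locally uniformly to $2q$.

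Insert in (3.5) a continuous function $0\le k\le1$ of compact support. By (3.4), the lower limit in (3.2) is at least $2g(0)\int kq$. Let $k\uparrow1$. □

For $p\le2$, $X$ is admissible and so is the only minimax estimate. Parts (b) and (c) then hold with $\delta_m=\delta_m^0$. In their proofs we assume $p\ge3$.

PROOF OF THEOREM 3.1(b). We first smooth $\psi$, which lies in $L^2$. Translates and rotations of a minimax estimate are minimax, and by convexity so are their averages.

Let $\kappa$ be a Schwartz probability density whose Fourier transform has compact support. Then $\kappa=\kappa_1*\phi$ for a Schwartz function $\kappa_1$ of integral one. Since $q=\operatorname{div}(\phi*\psi)$, the function $\operatorname{div}(\kappa*\psi)=\kappa_1*q$ is integrable, with integral $Q/2$.

Next average $\kappa*\psi$ over rotations, using a bounded probability density on the rotation group. The square and the divergence of the result are bounded by a constant times the spherical means of $|\kappa*\psi|^2$ and $|\kappa_1*q|$. Both averages can be chosen to change $\psi$ arbitrarily little in $L^2$.

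By a diagonal argument we may therefore assume that $\psi$ is smooth, that it and its derivatives are bounded, and that
$$2\int\operatorname{div}\psi=Q,\qquad|\psi(x)|^2+|\operatorname{div}\psi(x)|\le a(|x|),\qquad\int_{R^p}a(|x|)\,dx<\infty.$$
We shall let $\ell\to\infty$ through radii for which $\ell^pa(\ell)\to0$. Such radii exist by the last condition.

We next continue $\psi$ beyond $B_\ell$ without divergence. Write $x=r\omega$ with $|\omega|=1$. Let $z(\omega)=\ell^{p-1}\psi(\ell\omega)\cdot\omega$, with mean $\bar z$. Solve $\Delta_Sy=z-\bar z$ on the unit sphere, so that $|\nabla_Sy|\le C\sup|z|$. Let $\chi$ decrease smoothly from one at $\ell$ to zero on $[2\ell,\infty)$, with $|\chi'|\le2/\ell$. Put $b=\psi$ on $B_\ell$, and
$$b=r^{1-p}\{\bar z+\chi(r)(z-\bar z)\}\omega-r^{2-p}\chi'(r)\nabla_Sy\quad\text{for }r>\ell.$$
The normal component of $b$ is continuous, and $\operatorname{div}b=1_{B_\ell}\operatorname{div}\psi$. The field is spherically symmetric for $r\ge2\ell$, and $|b|^2\le Ca(\ell)(\ell/r)^{2p-2}$ for $r>\ell$.

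For a constant $K$ to be chosen, define
$$\sigma_m(x)=K\{a(r)+a(\ell)(\ell/r)^{2p-2}+r^{2-2p}\}1\{\ell<r<m/2\},$$
$$Q_m=2\int_{B_\ell}\operatorname{div}\psi+\int\sigma_m,\qquad\epsilon_m=Q_mf_m(0).$$
Since $p\ge3$, we have $\int\sigma_m\to0$ and $Q_m\to Q$ as $\ell\to\infty$, uniformly in $m$. Given $K$, take $\ell$ so large that $\int\sigma_m\le1$ and $|Q_m|\le Q+1$.

Let $c_m$ be the spherically symmetric field with $c_m(0)=0$ and $2\operatorname{div}c_m=\sigma_m-Q_mf_m$. Then $|c_m|\le C(Q+2)r^{1-p}$. Our estimate is
$$\delta_m=\delta_m^0-\xi_m,\qquad\xi_m=\frac{f_m(0)}{f_m}(b+c_m).\tag{3.6}$$
Since $\psi_m^0=-\nabla f_m/f_m$,
$$\Gamma(\psi_m^0+\xi_m)-\Gamma(\psi_m^0)=2f_m^{-1}\operatorname{div}(f_m\xi_m)-|\xi_m|^2.$$
Stein's identity therefore gives
$$R(\theta,\delta_m)=R(\theta,\delta_m^0)+\epsilon_m-(\phi*F_m)(\theta),\tag{3.7}$$
where
$$F_m=\frac{f_m(0)}{f_m}\big(2\cdot1_{B_\ell}\operatorname{div}\psi+\sigma_m\big)-|\xi_m|^2.$$

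We bound $F_m$ from below on three regions, for $m$ large.

1. On $B_\ell$, (3.3) gives $\xi_m\to\psi$ and $F_m\to\Gamma(\psi)$ uniformly.

2. For $\ell<r<m/2$, (3.3) bounds $f_m/f_m(0)$ above and below. So if $K$ is large, depending only on $p$ and $Q$, then $F_m\ge|\Gamma(\psi)|+r^{2-2p}$.

3. For $r\ge m/2$, the field $b+c_m$ is spherically symmetric, with flux $\frac12Q_m\int_{|y|>r}f_m$ through the sphere of radius $r$. By Lemma 3.1, $|\xi_m|\le Cm|\epsilon_m|$. Hence $F_m\ge-Cm^{2-2p}$.

We claim that $\phi*(1_{B_{m/2}}F_m)\ge0$ everywhere when $m$ is large. If $|\theta|$ exceeds some constant independent of $m$, the positive contribution of the shell $\ell+1<r<\ell+2$ outweighs the contribution of $B_\ell$, on which $F_m$ is bounded. For the remaining $\theta$, the convolution is uniformly at least
$$\phi*\Gamma(\psi)+\phi*(r^{2-2p}1\{r>\ell\})-o(1).$$
The first term is nonnegative because $\delta$ is minimax, and the second is bounded away from zero. This proves the claim.

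By (3.7), $e_m(\delta_m)\le\epsilon_m+Cm^{2-2p}=\{g(0)Q_m+o(1)\}m^{-p}$. Also $\delta_m\to\delta$ uniformly on $B_\ell$. Let $\ell$ tend to infinity slowly with $m$, and use part (a). □

PROOF OF THEOREM 3.1(c). By (b) and a slow diagonal choice, it suffices to approximate $\delta$ by minimax estimates with finite $Q$.

Fix $0<\epsilon<1$ and $\eta>0$. Choose a Lipschitz function $0\le b\le1$ of compact support, equal to one on $B_{1/\epsilon}$, with $|\nabla b(x)|\le\eta/(1+|x|)$. Put $\chi=(1-\epsilon)b^2$, $b_0=b(\theta)$ and $D=|b(X)-b_0|$. Then
$$D\le\eta|Z|(1+|Z|)/(1+|\theta|).$$
Subtract the nonpositive quantity $\chi(\theta)\{R(\theta,\delta)-p\}$ from $R(\theta,x-\chi\psi)-p$. This gives
$$\begin{aligned}
R(\theta,x-\chi\psi)-p&\le E_\theta\big[2|\chi(X)-\chi(\theta)||Z||\psi|+\{\chi(X)^2-\chi(\theta)\}|\psi|^2\big]\\
&\le(1-\epsilon)E_\theta\big[-\epsilon b_0^2|\psi|^2+(2b_0D+D^2)|\psi|(2|Z|+|\psi|)\big]\\
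&\le\epsilon^{-1}E_\theta\{D^2(2|Z|+|\psi|)^2\}.
\end{aligned}\tag{3.8}$$
Since $E_\theta|\psi|^2\le4p$ for all $\theta$, fact (i) bounds the last expression by $C\eta^2\epsilon^{-1}(1+|\theta|)^{-2}$. Since $b$ has compact support, (i) also shows that it decays faster than any power of $|\theta|$.

We offset this loss with the field
$$\psi_A=h(r)x,\qquad h(r)=(1+r^2)^{-1}(1+r/A)^{2-p},\qquad A\ge1.$$
Its divergence is $h\{2/(1+r^2)+(p-2)A/(A+r)\}$, which is integrable. Also $|\psi_A|^2\le hA/(A+r)$. Hence $\Gamma(\psi_A)\ge hA/(A+r)$, and
$$p-R(\theta,x-\psi_A)\ge c(1+|\theta|)^{-2}(1+|\theta|/A)^{1-p},\tag{3.9}$$
with $c>0$ independent of $A$.

Choose $\eta$ so small that $\epsilon$ times the right side of (3.9) exceeds that of (3.8) on $|\theta|\le A$, whatever $A$ is. Then choose $A$ so large that, by the rapid decay, the same holds for $|\theta|>A$. By convexity,
$$x-(1-\epsilon)\chi\psi-\epsilon\psi_A$$
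is minimax. Its $Q$ is finite, because $\chi\psi$ and $\operatorname{div}\psi_A$ are integrable. It tends to $\delta$ pointwise as $\epsilon\to0$. □

PROOF OF COROLLARY 3.1. By Fatou's lemma, a limit of estimates whose excess risk tends to zero is minimax. The first two assertions now follow from Theorem 3.1. For the James–Stein estimate, $q(\theta)=(p-2)^2E_\theta|X|^{-2}$, which is not integrable.

Suppose that $p\ge3$ and that $\delta$ is admissible and minimax with $Q(\delta)<\infty$. Brown (1971) proved that an admissible estimate has the form $x+\nabla\log f$, with $f=\phi*G$ for a measure $G$, and that the diffusion with Dirichlet form $\int|\nabla j|^2f$ is recurrent.

The proof of Lemma 2.1(a) shows that $\log f$ is Lipschitz. Its gradient is in $L^2$ by (3.1). By Sobolev's inequality, $\log f$ differs from a constant by a function in $L^{2p/(p-2)}$, and so it is bounded. The Dirichlet form is then comparable to that of Brownian motion, which is transient. This is a contradiction. □

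PROOF OF COROLLARY 3.2. We have $n\ge m$ and $n/m\to1$. Let $u=\sqrt{f_m}$ and $h(x)=\sqrt{g(x/n)}$, so that $4\Delta h+\lambda h=0$. Integrating the identity $\operatorname{div}(h\nabla u-u\nabla h)=-Tuh/4$ over $B_r$ gives
$$\frac{u'}u(r)-\frac{h'}h(r)=-\frac14\int_0^r(s/r)^{p-1}\,T(s)\,\frac{u(s)h(s)}{u(r)h(r)}\,ds.$$
Let $s\le r\le m-m^\epsilon$. Theorem 2.2 gives $u(s)/u(r)\le m^C$. The zero of $h$ at $n$ is simple, so $h(s)/h(r)\le Cm$. By Theorem 2.1, $T(s)$ is smaller than any power of $m^{-1}$. □

NOTES.

1) The proof of (3.2) applies unchanged to $m\overline\Omega$, for $\Omega$ as in Corollary 2.1 and $0\in\Omega$, with $U(0)^2$ in place of $g(0)$. The construction (3.6) uses the symmetry of the ball, and attainment of the bound is proved only there.

2) Theorem 2.1 does not identify the true rate of decay in (2.1). The result of Firdaus, Barletta and Dytso (2026) for the capacity problem suggests $\exp(-cd^{2/3})$, but we have not proved this.
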